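# A $k^2\log k$ Example for the RIP Algorithm, Tight for Runs Without Subset Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst case of restriction to individual paths (RIP), a greedy algorithm for package-exchange robot routing on undirected graphs. For $k$ robots, each at most $l$ edges from its goal, RIP is known to have makespan $O(\mathrm{SIC}+k^2)$, where SIC is the sum of the start-to-goal distances. We construct instances with $l=O(k\log k)$ on which RIP, for a suitable numbering of the robots and choice of shortest paths, has makespan $\Omega(k^2\log k)$. So the guarantee cannot be improved to $O(l+k^2)$. We also prove that a run with $\sigma$ subset swaps has makespan $O(l+(k+\sigma)k\log k)$ under any tie-breaking. For runs without subset swaps, which include our examples, the worst case is therefore $\Theta(\min\{kl,\ l+k^2\log k\})$.

## 1. Statement of the Problem

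An instance of the package-exchange robot-routing problem (PERR) consists of a finite undirected graph and $k\ge2$ robots, with distinct starts $s_i$ and distinct goals $g_i$. In each timestep a robot waits or crosses one edge. Two robots may cross an edge in opposite directions, but they may never share a node. The makespan is the first time at which every robot is on its goal.

We write $d$ for graph distance, $l$ for an upper bound on the distances $d(s_i,g_i)$, and $\mathrm{SIC}=\sum_i d(s_i,g_i)$. Logarithms are to base 2.

## 2. Background and Results

PERR was introduced by Ma et al. (2016) to model robots that can hand packages to their neighbors. Drain (2018) analyzed RIP, whose pseudocode he credits to Koenig and Ma, and proved the bound $O(\mathrm{SIC}+k^2)$. He reports finding no example that needs more than $O(k^2)$ timesteps, and suggests that optimized versions might even achieve $O(k+l)$. Since the makespan is at least the largest distance, the natural question is whether RIP always finishes in $O(l+k^2)$ timesteps.

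The closest earlier results concern packet routing with unbounded queues. There every greedy schedule on shortest paths finishes within $l+k-1$ steps (Mansour and Patt-Shamir 1993), while on arbitrary paths natural greedy rules can need $\Omega(l\sqrt k+k)$ (Cidon et al. 1995). The tours in Section 6 descend from Mansour and Patt-Shamir's time paths, which pass from a packet to one that delays it. Their bound does not carry over to RIP, because a waiting robot also blocks its node. Recent work on related models concerns optimal schedules rather than greedy ones (Bentert et al. 2026; McManamon and Yu 2026).

We answer the question negatively. For a suitable numbering and choice of shortest paths, RIP can take $\Omega(k^2\log k)$ timesteps with $l=O(k\log k)$ (Theorem 5.6). The example also defeats Drain's proposal to favor the robot with the farthest to go.

We then show that the logarithm is exactly the right factor when there are no subset swaps, as happens whenever no robot's goal lies on another robot's path (Theorem 6.10 and Corollary 7.1). For unrestricted runs we obtain $O(l+k^3\log k)$, and a gap remains.

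## 3. The RIP Algorithm

Each robot holds a shortest path from its node to its goal, and *wants* the second node of that path. In one timestep RIP performs the following operations, moving each robot at most once.

1. It loops through the robots in index order, moving each robot whose wanted node is currently empty. It repeats the loop until a pass moves nobody.
2. Suppose $a$ wants the node of $b$, and the nodes of $b$'s path appear in the same order on $a$'s path. Then the two are exchanged. This is a *subset swap*, and $b$ is *pushed back*.
3. It rotates every cycle of unmoved robots in which each wants the node of the next.

We call the moves in operations 1 and 3 *advances*. In operation 1, a node vacated by robot $i$ goes to the first robot after $i$, in cyclic index order, that wants it.

We use two facts from Drain (2018, Lemmas 4.4 and 4.5). All paths remain shortest paths, so a subset swap lowers one robot's distance to its goal by one and raises the other's by one. Also, the number $\sigma$ of subset swaps is at most $k^2$.

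**Definition 3.1** (greedy run). A run made of these three kinds of operation is *greedy* if, in each timestep without a subset swap, no operation remains available to the robots that did not move.

This covers RIP with any tie-breaking and any order of the operations. Every timestep contains an advance or a subset swap, so a greedy run has makespan at most $\mathrm{SIC}+\sigma$.

## 4. A Quadratic Example

A *private path* is a path whose interior nodes are used by only one robot. In our examples every goal is a leaf used by only one robot, so subset swaps never occur.

Take *stations* $c_0,\dots,c_n$ and $m$ *runners*. Each runner starts on its own leaf at $c_0$, visits the stations in order along private paths of length 2, and then steps to its goal. For $1\le i\le n$, add a node $z_i$ and two blockers. One crosses $c_i\to z_i$, the other crosses $z_i\to c_{i-1}$, and each then steps to its goal. All these routes are shortest paths. Number the runners first, and the blockers that start on stations last.

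The runners file through $c_{i-1}$ in $m$ timesteps. Meanwhile the blocker on $z_i$ waits, so the blocker on $c_i$ waits too, and the runners collect in front of $c_i$. When the blockers finally move, runner 1 takes $c_i$. The makespan is at least $(n+1)m$. For $l\ge2$, taking $n=\lfloor\frac12\min\{l-2,k/2\}\rfloor$ and $m=k-2n$ gives makespan $\Omega(k\min\{k,l\})$.

To do better we must reuse the blockers. A robot that moves against the runners right beside them soon stops being on a shortest path. At distance $u$ from them, it has room for about $u$ such moves. We will lengthen the blocking queues and use the robots at about $\log k$ different distances.

## 5. Proof of $\Omega(k^2\log k)$ Makespan for RIP

Fix $L\ge1$ and put $U=8^L$ and $M=8U$.

### 5.1. The Timetable

**Definition 5.1** (wire). A *wire* is a directed path whose edges are *rising* or *falling*. The *level* $\lambda$ goes up by one along a rising edge and down by one along a falling edge. A wire *of order $u$* has $9u-1$ rising edges, then $18u$ falling edges, then $9u-1$ rising edges. It starts at level 2 and ends at level 0.

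Offsets will certify that routes are shortest paths.

**Definition 5.2** (offset). An *offset* on a sequence of wires is an integer function $G$ on their nodes, with $|G|\le M$, such that:

- **(O1)** Along each edge, $G$ is unchanged or changes by one in the direction opposite to $\lambda$.
- **(O2)** $G$ takes the same value at both ends of each wire. From one wire to the next this value does not increase, and it drops by at most $M$.

By (O1), $\lambda+2G$ changes by $\pm1$ along each edge.

**Lemma 5.3** (Timetable Lemma). *There are $N=L^3U^2$ wires of order at most $U$, an assignment of their edges to at most $R=48N/L$ teams, and an offset $G_y$ for each team $y$, with the following properties.*

- **(T0)** *No team owns two edges of one wire, and no team owns both the first edge of some wire and the last edge of some wire.*
- **(T1)** *$\lambda+2G_y$ increases by one along each edge of $y$.*
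- **(T2)** *If an edge of $y$ ends at $v$ and its next edge starts at $v'$, then*
$$G(v')-G(v)\le G_y(v')-G_y(v)$$
*for $G=0$ and for the offset $G$ of every team.*

*Proof.* The sequence consists of $LU$ *seasons* of the same shape. Each rising edge of a season has its own team, which owns that edge in every season and has offset 0.

For its falling edges, each season has new *cohorts*
$$X_2,\dots,X_{2L},\qquad Y_1,\dots,Y_L,\qquad Z_{1-L},\dots,Z_{L-1},$$
each consisting of $6U$ teams. The season is a sequence of *meetings* $(n,j)$. Here $n$ runs from 1 to $L$ and, for each $n$, $j$ runs from $L$ down to 1. Meeting $(n,j)$ has order $u=8^j$ and involves $X_{n+j}$, $Y_n$ and $Z_{n-j}$.

Thus two cohorts meet at most once. From one meeting of a cohort to its next, the order is divided by 8 for an $X$ or $Y$ cohort, and multiplied by 8 for a $Z$ cohort.

In a meeting, cut each cohort into $U/u$ groups of $6u$ teams, and match the groups into triples. Each triple receives $u$ consecutive wires of order $u$, indexed by $r=0,\dots,u-1$. Number the nodes of the falling part $0,\dots,18u$, so that edge $i$ runs from node $i$ to node $i+1$. The $X$ group owns the first $6u$ falling edges, the $Y$ group the next $6u$, and the $Z$ group the rest. Each team owns the same edge in all $u$ wires.

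A meeting has $U$ wires, so there are $N$ wires in all. There are at most $18L^2U^2$ rising teams and $30L^2U^2$ falling teams, and (T0) holds.

The teams of a cohort share one offset. It equals $M$ on all wires before the cohort's first meeting, $-M$ on all wires after its last, and 0 on the other meetings in between. In the cohort's own meetings, its value at node $i$ of wire $r$ is
$$
\begin{aligned}
X:&\quad \min\{0,\ i+r-8u\},\\
Y:&\quad \max\{-8u,\ \min\{0,\ i+r-14u\}\},\\
Z:&\quad \max\{0,\ i+r-11u\}.
\end{aligned}
$$
These values lie in $[-8u,0]$ at node 0 and in $[0,8u]$ at node $18u$. Since $9u-1\ge8u$, they extend over the rising edges so as to satisfy (O1) and vanish at both ends of the wire.

On a cohort's own edges no truncation occurs, which gives (T1). Its values there lie in $[-8u,-u]$ for $X$ and $Y$, and in $[u,8u]$ for $Z$.

For (T2), put $\delta=G_y(v')-G_y(v)$. If $y$ is a rising team, then $\delta=0$ and $v,v'$ lie in consecutive seasons. Every cohort's offset then has $G(v)=M$ or $G(v')=-M$.

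Now let $y$ be a falling team. If $v$ and $v'$ lie in the same meeting, they have the same value of $i+r$, so every offset agrees on them. Otherwise they lie in consecutive meetings of $y$, and the ranges above give $\delta\ge0$. Let $G$ be the offset of another cohort $C$. If $C$ takes part in neither meeting, then $G(v')\le G(v)$. Otherwise it takes part in exactly one. Let $u$ be the order of that meeting and $i$ the edge that $y$ owns in it.

1. *$C$ is in the earlier meeting.* Then $G(v')\le0$, so we may assume $G(v)<0$. If $C=Y_n$, the next meeting of $y$ has a larger $n$, and $G(v')=-M$. The only other possibility is that $C$ is an $X$ cohort and $y$ is in a $Y$ cohort. Then $G(v)=i-7u$, while $\delta\ge-u-(i-13u)=12u-i$.
2. *$C$ is in the later meeting.* Then $G(v)\ge0$, so we may assume $G(v')>0$. Hence $C$ is a $Z$ cohort and $y$ is in a $Y$ cohort. Then $G(v')=i-11u$, while $\delta\ge(i-14u)+8u=i-6u$.

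In both cases $G(v')-G(v)\le\delta$. ∎

### 5.2. The Instance

Robots in RIP never wait voluntarily, so we also need a way to hold a team between its edges. This is the job of the garages below. Let $q\ge20M$ and $m\ge3q$.

**The track.** A *spacer* is a wire of $4M$ falling edges. For $p=1,\dots,N$, *period* $p$ consists of $q$ copies of the $p$th wire of the timetable, followed by two spacers. Glue all of these into one directed path, the *track*, so that the $i$th wire runs from station $c_i$ to station $c_{i-1}$. Shift the levels to agree at the stations. A period then spans $\Delta=2q+8M\le3q$ levels. Its *hub* $h_p$ is the station between its last copy and its first spacer.

Each team of the timetable has $q$ members, and member $j$ crosses the team's edges in the $j$th copies. Each spacer edge is owned by a new team of one robot, which we call member $q$.

The copies inherit the offsets. Extend each offset to be constant on the first spacer of a period and to satisfy (O1) on the second. A spacer team's offset is 0 on the track up to the start of its edge, and 1 from the end of that edge onward, in the direction of the track. Properties (T0)–(T2) still hold.

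**The garages.** Put $B=32M+3N$ and $H=BN(R+8MN)+N$. Garage $p$ is a path $\gamma_p(0),\dots,\gamma_p(H)$, where $\gamma_p(0)=h_p$ and the other nodes are new.

Whenever team $y$ has an edge after period $p$, give the pair $(y,p)$ a position $b(y,p)\le H-N$. Choose these positions to be distinct positive multiples of $B$. The node $\beta=\gamma_p(b(y,p))$ is the team's *bay* in period $p$.

Let the first edge of member $q$ after period $p$ start at $v'$, in period $p'$. Define
$$\lambda(\beta)=\lambda(v')-(p'-p)\Delta+6M,\qquad G(\beta)=G(v')\ \text{ for every offset } G.$$
Since $9U+1\le 2M$, we have $4M\le\lambda(\beta)-\lambda(h_p)\le14M$.

**The routes.** There are three kinds of robot. Each ends by stepping to its own goal leaf.

- Each of the $m$ *runners* starts on its own leaf at $c_0$ and visits all stations in order. It uses private paths of length $\lambda(c_i)-\lambda(c_{i-1})$.
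- *Keeper* $i$, for $1\le i\le H$, starts at $\gamma_1(i)$. For $p=1,\dots,\min\{i,N\}$ it crosses $\gamma_p(i-p+1)\to\gamma_p(i-p)$. Private paths of length $\Delta$ join these crossings.
- A *member* of team $y$, for $p=1,2,\dots$, crosses its edge in period $p$ if it has one, and then visits its bay in period $p$ if it has one. These stops are joined by private paths whose lengths equal the increase in $\lambda+2G_y$. The member starts on its first edge if that is in period 1, and otherwise on its own leaf at its first bay.

A member's private paths are of three types.

- **(a)** From a bay to the next bay, the length is $\Delta$.
- **(b)** From a bay to an edge of member $j$, the length is $\Delta-6M-2(q-j)=2M+2j$.
- **(c)** From the end $v$ of an edge to a bay, the length is $D+2\delta$. Here $D\in[2M,\,2q+16M]$ is the rise in level, and $\delta=G_y(v')-G_y(v)\in[0,2M]$.

All of these lengths are at most $3q$.

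**Lemma 5.4.** *Every route is a shortest path.*

*Proof.* For a given robot we construct a real function $F$ that changes by at most one along every edge and increases by one along every edge of the robot's route. It suffices to define $F$ on the track and the garages so that its values at the ends of each private path differ by at most the path's length. We then interpolate along private paths, and the leaves cause no difficulty.

Let $G$ be the offset of the robot's team, or 0 for a runner or keeper. Put $F=\lambda+2G$ on the track and at the bays. Track edges are handled by (O1).

Along a runner's private path $G$ drops by at most $M$, and it drops only when the length is $4M$. Paths of types (a) and (b) have the same value of $G$ at both ends. Along a path of type (c), $F$ increases by at most $D+2\delta$, by (T2), and by at least $D-4M\ge-D$.

On the garages write $F(\gamma_p(i))=\lambda(h_p)+f_p(i)$. We must have $f_p(0)=2G(h_p)\in[-2M,2M]$. Each bay forces a value in $[2M,16M]$ at its own position, and we prescribe this value in *all* garages. The prescribed positions are at least $B\ge18M$ apart. So linear interpolation, continued by a constant, has slopes at most one in absolute value. Moreover $0\le f_p-f_{p+1}\le2M$, which handles the keepers' private paths. By (T1), this completes the proof for members and runners.

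For a keeper, $G=0$ and the prescribed values do not depend on $p$. We also need slope $-1$ on the interval $I$ of positions that the keeper visits, which has length at most $N$. Let $b$ be a prescribed position nearest to $I$. Give the point of $I$ nearest to $b$ the value prescribed at $b$, and extend over $I$ with slope $-1$. Every other prescribed position is at distance at least $(B-N)/2=16M+N$ from $I$. So interpolation again has slopes at most one. ∎

### 5.3. The Run

Number the runners first, then the keepers in order, then the teams. Within a team, number the members consecutively from $q$ down to 1. Put the teams that own first edges of wires last.

**Lemma 5.5.** *RIP sends the runners through the stations one station at a time, taking $m$ timesteps at each. Its makespan is therefore at least $Nqm$.*

*Proof.* A wire or garage is *loaded* if each robot that is to cross one of its edges stands at the start of that edge. Its robots then wait until the leading one obtains the station ahead. At that moment they all advance, and we say it *shifts*. In a garage this uses the numbering, since a node vacated by keeper $i$ goes to keeper $i+1$ rather than to a member. In the next timestep all these robots step onto private paths or goals.

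We show by induction on $p$ that the following holds when runner 1 enters the first station of period $p$. All wires of that period and garage $p$ are loaded. Every other member with a bay in period $p$ is on the private path or leaf leading to it. This is true for $p=1$.

The runners pass through the first station in order. After runner $m$ leaves, the first wire shifts and vacates the next station. The robot vacating it is in one of the last teams, so by (T0) the station goes to runner 1. The other runners are in place to follow, since their private paths have length at most $4M\le m$.

This repeats up to the hub. The hub is occupied throughout, first by a member and then by runners, so the garage stays still and the bays stay blocked. The runners take $m\ge3q$ timesteps to pass the hub. By then every member with a bay in period $p$ is adjacent to it.

Next the garage shifts, say at time $\tau$. The first spacer shifts at time $\tau+1$, and the runners pass the following station. The second spacer stays loaded until it shifts at time $\tau+m+1$, when runner 1 enters the first station of period $p+1$.

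Meanwhile, member $j$ of each team is on its bay at time $\tau+1+q-j$. If it has an edge in period $p+1$, then by (b) it reaches that edge at time
$$\tau+1+q+2M+j.$$
So the copies in period $p+1$ become loaded in order, each all at once, and the spacers become loaded together with the last copy. Each finds the station ahead of it occupied. For the first copy, the occupant belongs to the second spacer of period $p$.

The keepers load garage $p+1$ at the later time $\tau+\Delta$, when its hub is already occupied. Members traveling from bay to bay cannot arrive before time $\tau+\Delta+1$, so they are blocked. Since $\Delta\le m$, the induction continues. Every waiting robot is queued behind a moving one, so no cycle is ever rotated. ∎

**Theorem 5.6.** *There is a constant $\kappa$ with the following property. For all $L\ge1$ and $k\ge2^{\kappa L}$, there is an instance with $k$ robots and $l\le Lk$, together with a numbering and a choice of shortest paths, on which RIP makes no subset swap and has makespan at least $Lk^2/800$.*

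*Proof.* Take $q=\lfloor k/(5R)\rfloor$. All of $R,H,M,N$ are $2^{O(L)}$, so for large $\kappa$ we have $q\ge H+8MN+20M$. The members and keepers number at most $qR+8MN+H\le2k/5$. Let the remaining $m\ge3k/5$ robots be runners. Since $N=LR/48$,
$$Nqm\ge\frac{LR}{48}\cdot\frac{k}{10R}\cdot\frac{3k}{5}=\frac{Lk^2}{800}.$$
Every route has length at most $7Nq\le Lk$. ∎

The same run arises if each contested node goes to the robot with the farthest to go. To arrange this, extend each keeper's goal leaf by a path of length $l$, and that of runner $i$ by a path of length $3l+m-i$. Within a team, a member with larger $j$ already has farther to go. The distances remain $O(Lk)$.

## 6. Proof of $O(l+(k+\sigma)k\log k)$ Makespan for Greedy Runs

Fix a greedy run with $\sigma$ subset swaps, in which robot $y$ is pushed back $\sigma_y$ times. Put
$$K=k(k+\sigma),\qquad \Lambda=\lceil2\log k\rceil+10,\qquad \varepsilon=1/2400.$$
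Fix a robot $x$, and let $T$ be the first time it is on its goal. We will show that $T=O(l+K\log k)$. The idea is that a long delay requires robots to move against one another, and shortest paths allow only a limited amount of this at each distance scale.

Step $t$ leads from time $t$ to time $t+1$, and $y(t)$ is the node of $y$ at time $t$. A *break* is a step containing a subset swap, and we also count step $T$ as a break. A *window* is a run of $100k$ consecutive steps before $T$ with no break. Fix disjoint windows covering all but $O(k(\sigma+1))$ of the steps before $T$.

### 6.1. Loss

A robot that is not on its goal has a *pending move* along the edge it wants. The move is *due* at the first step, from the present one on, in which the robot advances or which is a break. A move due at a break is *void*. There are at most $k(\sigma+1)$ void moves, and all other moves are actual advances.

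**Definition 6.1** (loss). The *$y$-loss* of a directed edge $u\to v$ is $1+d(v,g_y)-d(u,g_y)\in[0,2]$. The $y$-loss of a walk or a set of moves is the sum over its edges.

The $y$-loss of a walk equals its length minus the decrease of $d(\cdot,g_y)$ along it.

**Lemma 6.2.** *Let $E$ be a set of non-void moves. Suppose each $e\in E$ has a time $\theta(e)$ at which $y$ is within distance $\rho$ of both ends of $e$. Suppose also that $\theta$ is nondecreasing along the moves of each robot. Then $E$ has $y$-loss at most $4k\rho+2\sigma+2k\sigma_y$.*

*Proof.* Consider the walk of a robot $z$ from the start $u$ of its first move in $E$ to the end $v$ of its last. Let $p,p'$ be the nodes of $y$ at the two corresponding times, and put $D=d(p,g_y)-d(p',g_y)$.

Every change of node other than a pushback brings a robot closer to its goal. Hence $d(p,p')\le D+2\sigma_y$, and the walk of $z$ has length at most
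$$d(u,v)+2\sigma_z\le D+2\sigma_y+2\rho+2\sigma_z.$$
Along this walk $d(\cdot,g_y)$ decreases by at least $D-2\rho$. So its $y$-loss is at most $4\rho+2\sigma_y+2\sigma_z$. Sum over $z$. ∎

### 6.2. Queues and Curls

In a non-break step $t$, a robot that is off its goal and does not move is *stalled*. A *stall* is a maximal run of such steps for one robot.

Starting from a stalled robot $y$, follow wanted nodes through stalled robots. By greediness, this gives a simple path $Q_t(y)$ with fewer than $k$ edges, ending at a node $f_t(y)$ that some robot enters in step $t$. We call it the *queue* of $y$, and number its positions from 0. No robot in a queue can advance before the one ahead of it, so due steps are nonincreasing along the queue. If $y$ advances in step $t$, let $f_t(y)=y(t+1)$.

A *scale* is a power of two $s$ with $1\le s\le10^5k^2$.

**Definition 6.3** (curl, barred). An *$s$-curl* is a set of moves whose $y$-loss is at least $\varepsilon s$ for every robot $y$. Let $w$ be stalled in step $t$, with its move due at step $r$. The pair $(w,t)$ is *barred at scale $s$* if:

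- $Q_t(w)$ has at most $s$ edges;
- $r\ge t+s\Lambda$;
- some $s$-curl within distance $s$ of $w(t)$ consists of moves due in $[t-s\Lambda,\,r]$.

The *span* of the pair is $[t,r)$.

Let $\mathcal I(y,s)$ be the set of spans of pairs $(w,t)$ barred at scale $s$ with $w$ at position at most $2s$ in $Q_t(y)$. Each such span lies inside a stall of $y$, and we call that stall *spoiled*. Let $\nu(y,s)$ be the largest number of disjoint spans in $\mathcal I(y,s)$.

**Lemma 6.4.** *$\nu(y,s)=O(k+\sigma+k\sigma_y/s)$. Consequently there are $O(K\log k)$ spoiled stalls.*

*Proof.* From a family of disjoint spans keep every third one. Each span has length at least $s\Lambda$, so the intervals $[t-s\Lambda,r]$ are now disjoint. Discard the at most $\sigma+1$ of them that contain a break.

The remaining curls are disjoint sets of non-void moves, each within distance $3s$ of $y(t)$ for its own $t$. Each has $y$-loss at least $\varepsilon s$. Apply Lemma 6.2 with $\theta=t$ and $\rho=3s$. For the second statement, sum over all robots and the $O(\log k)$ scales. ∎

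We also need to count how often a queue suddenly grows.

**Definition 6.5** (link). Let $t-1$ and $t$ be steps of one window, let $y$ be off its goal at time $t$, and let $w$ be the robot that enters $f_{t-1}(y)$ in step $t-1$. If $w$ is stalled in step $t$, then $(w,t)$ is a *link for $y$*. Its *weight* $b$ is the number of consecutive robots at the start of $Q_t(w)$ that are barred, at some scale, in step $t$.

For a link, either $w=y$, or $Q_t(y)$ is $Q_{t-1}(y)$ followed by $Q_t(w)$.

If $b\ge1$, let $w^*$ be the robot at position $\lfloor(b-1)/2\rfloor$ of $Q_t(w)$, and fix a scale $s$ at which $(w^*,t)$ is barred. The link inherits this scale and the span of $(w^*,t)$. The queue of $w^*$ has more than $\lfloor(b-1)/2\rfloor$ edges, so $w^*$ is fewer than $s$ positions ahead of $w$. The first $\lceil b/2\rceil$ robots of $Q_t(w)$ remain stalled throughout the span.

Call the link *heavy* if $b\ge1$ and it is a link either for $x$, or for some robot that has $w$ at a position greater than $s$.

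**Lemma 6.6.** *The heavy links have total weight $O(K\log k)$.*

*Proof.* Fix $y$ and $s$, and consider the links for $y$ of scale $s$ that have $w$ at position at most $s$. They occur in distinct steps, and their spans belong to $\mathcal I(y,s)$.

Suppose one of them occurs during the span of an earlier one of weight $b$. Then its robot is at least $b/2$ positions farther along the queue of $y$. So links whose spans share a step have total weight at most $2\min\{2s,k\}$. A family of intervals with at most $\nu$ disjoint members can be pierced by $\nu$ points. Hence the links under consideration have total weight at most $2\min\{2s,k\}\,\nu(y,s)$.

A heavy link is counted in this way either for $x$, or for each of the $s$ robots directly behind $w$ in some queue. The total weight is therefore at most
$$\sum_s\Big(2\min\{2s,k\}\,\nu(x,s)+\frac1s\sum_y4s\,\nu(y,s)\Big),$$
which is $O(K\log k)$ by Lemma 6.4. ∎

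### 6.3. Quiet Windows

A move is *near* if, for some window starting at time $t_0$, it is pending at one of the window's steps and lies within distance $200k$ of $x(t_0)$. Apply Lemma 6.2 with $\theta$ the start of the first such window, and add the void moves. This shows that the near moves have total $x$-loss $O(K)$.

A step is *bad* if it lies in an interval $J$ of steps such that the near moves due in $J$ have $x$-loss at least $\varepsilon|J|/(2\Lambda)$. A minimal cover of the bad steps by such intervals covers no step more than twice. So there are $O(K\log k)$ bad steps.

For a window, let $S$ be the number of spoiled stalls whose last step is in it, and $W$ the total weight of its heavy links.

**Definition 6.7** (quiet). A window is *quiet* if each of the following is at most $k$:

- the number of advances of $x$ in it;
- the quantity $S+2W$;
- the $x$-loss of the near moves due in it;
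- the number of its bad steps.

**Lemma 6.8** (Main Window Lemma). *No window is quiet.*

The proof uses one more notion. A *tour* in a window $[t_0,t_1)$ starts at node $x(t_0)$ at time $t_0$ and consists of *hops* of four kinds.

| Hop | From | To | Cost |
|---|---|---|---|
| side step | $(u,t)$ | $(v,t)$, with $v$ adjacent to $u$ | 1 |
| wait | $(v,t)$ | $(v,t+1)$ | 1 |
| ride | $(y(t),t)$, with $y$ advancing | $(y(t+1),t+1)$ | 0 |
| jump | $(y(t),t)$, with $y$ stalled and $(y,t)$ not barred at any scale | $(f_t(y),t+1)$, along $Q_t(y)$ | 0 |

The *length* of a hop is its number of edges. Each edge of a ride or jump is a pending move.

**Lemma 6.9.** *Some tour reaches $x(t_1)$ at time $t_1$ with cost at most $3k+S+2W$.*

*Proof.* Let $C_t(v)$ be the least cost of reaching $v$ at time $t$. It changes by at most one along an edge. For $t=t_1-1$ down to $t_0$, we construct a set $\mathcal M_t$ of robots and an integer $\mu_t$ such that:

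1. each robot of $\mathcal M_t$ advances in step $t$ or is in an unspoiled stall;
2. $C_{t+1}(f_t(y))\ge\mu_t$ for all $y\in\mathcal M_t\cup\{x\}$.

Each $y\in\mathcal M_t$ offers a free hop to $f_t(y)$, so also $C_t(y(t))\ge\mu_t$. Begin with the empty set and $\mu_{t_1-1}=C_{t_1}(x(t_1))-k$.

Given $\mathcal M_t$ and $\mu_t$, let $\mu_{t-1}$ be the minimum of $\mu_t$ and the values $C_t(f_{t-1}(y))$ for $y\in\mathcal M_t\cup\{x\}$. Suppose $\delta=\mu_t-\mu_{t-1}$ is positive, and let $y$ attain the minimum. Let $w$ enter $f_{t-1}(y)$ in step $t-1$. By greediness $w$ is not on its goal at time $t$, so there are two cases.

*Case 1: $w$ is stalled in step $t$.* Then $(w,t)$ is a link for $y$, of some weight $b$, and $f_t(y)=f_t(w)$. A tour can get from $w(t)$ to $f_t(w)$ by $b$ side steps followed by a jump or, if the queue is exhausted, a wait. This costs at most $2b$, so $\delta\le2b$.

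The link is heavy. Indeed, either $y=x$, or the stall of $y$ is unspoiled. In the latter case $w^*$ is beyond position $2s$, so $w$ is beyond position $s$.

*Case 2: $w$ advances in step $t$.* If $w=y$, a ride gives $C_t(y(t))\ge\mu_t$, contrary to $\delta>0$. So $y$ is stalled in step $t-1$, with queue $v_0,\dots,v_a$. For some $i\le a$, exactly the robots on $v_i,\dots,v_a$ advance in step $t$.

We have $C_t(v_i)\ge\mu_t-1$. This follows from a ride if $i=0$, and otherwise from $f_t(y)=v_i$ and a wait. Since $C_t(v_a)=\mu_t-\delta$, at least $\delta$ of the nodes $v_i,\dots,v_a$ have $C_t<\mu_t$. The robots on them at time $t$ are not in $\mathcal M_t$. Add $\delta$ of these robots to the set. Each has $f_{t-1}=v_a$, so condition 2 holds for them.

Finally, whether or not $\delta$ is positive, delete the robots that are in a spoiled stall in step $t-1$. The result is $\mathcal M_{t-1}$.

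A deleted robot advances in step $t$, because it was either just added or satisfied condition 1. So its spoiled stall ends with step $t-1$. There are therefore at most $S$ deletions and at most $k+S$ additions. Thus $\mu$ drops by at most $k+S+2W$ in total. At the end, $\mu_{t_0}\le C_{t_0+1}(f_{t_0}(x))\le k$, and the lemma follows. ∎

*Proof of the Main Window Lemma.* Suppose a window is quiet, and take the tour from Lemma 6.9. It costs at most $4k$. So it has at most $104k$ hops, of which at least $96k$ are rides and jumps.

*All moves on the tour are near.* Follow the running maximum of $d(x(t_0),v)-(t-t_0)$ along the tour. A side step raises it by at most one. Otherwise it can rise only at an interior node of a jump, again by at most one, and that node holds a robot. The same quantity never increases along a robot's trajectory, so each robot causes at most one rise. The tour therefore stays within distance $105k$ of $x(t_0)$.

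At most $k$ of the tour's moves are due after the window. Hence its distinct moves have total $x$-loss at most $3k$.

*Blocks.* The *class* of a hop is the number of binary digits of its length, with class 0 for a wait. The whole tour is a *block*. Divide the hops of a block into two halves. Its *pivots* are the last hop of its highest class in the first half and the first such hop in the second half, where these exist.

Removing the pivots leaves at most three sub-blocks, which we treat recursively. Each has at most half as many hops, or a lower highest class. So every hop lies in at most $\Lambda$ blocks.

*Loops.* Working upward, reduce each block to a simple path with the same ends, by concatenating the paths of its sub-blocks and pivots. When joining two simple paths, erase the closed walk based at the earliest node of the first path that lies on the second. Call this closed walk a *loop* of the block. A block has at most four loops, and a loop contains each move at most twice.

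Consider a loop of length $z$ in a block that lasts $D$ steps, and let $\ell$ be the length of the block's longer pivot. The loop is *small* if at least one of the following holds:

- **(i)** $z\le\ell/100$;
- **(ii)** $z\le D/(100\Lambda)$;
- **(iii)** at least $z/4$ of its edges are side steps.

We claim that if a block has a loop that is not small, then all steps of the block are bad.

The loop has $y$-loss $z$ for every $y$, and its side steps carry at most half of this. So its set $Z$ of moves has $y$-loss at least $z/4$. Let $s$ be the power of two in $[300z,600z)$. It is a scale because $z\le104k^2$, and $Z$ is an $s$-curl. Also $D<s\Lambda$, and every hop of the block has length at most $2\ell<200z$.

If jumps contribute to the loop, choose such a jump $(w,t)$ for which the due step $r$ of $w$ is latest. Every move of $Z$ is due no earlier than the block's first step, and is either a ride of the block or due by step $r$. Moreover $Z$ lies within distance $201z\le s$ of $w(t)$. So if $r\ge t+s\Lambda$, the pair $(w,t)$ would be barred, which is impossible for a jump.

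Therefore, with or without jumps, all moves of $Z$ are due within the $2s\Lambda$ steps beginning with the block's first step. These moves are near and have $x$-loss at least $\varepsilon s$. This proves the claim.

*Counting.* Call a block or hop *excused* if it lies in a block having a loop that is not small. Let $n$ be the total length of the unexcused hops. By the claim, at most $k$ rides and jumps are excused, so $n\ge95k$.

Each edge of an unexcused hop is either erased in a small loop of an unexcused block, or survives in the final path. We bound each possibility.

- Loops of type (i) have total length at most $4n/100$, since the pivots of unexcused blocks are distinct unexcused hops.
- Loops of type (ii) have total length at most $4k$, since the durations of all blocks sum to at most $100k\Lambda$.
- Loops of type (iii) have total length at most $16k$.
- The final path is simple and joins $x(t_0)$ to $x(t_1)$. Along it $d(\cdot,g_x)$ decreases by at most $k$. Its moves have $x$-loss at most $3k$, and its side steps at most $8k$. So its length is at most $12k$.

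Thus $0.96\,n\le32k$, contradicting $n\ge95k$. ∎

**Theorem 6.10.** *Every greedy run with $\sigma$ subset swaps has makespan $O(l+(k+\sigma)k\log k)$.*

*Proof.* Every window violates one of the four conditions of Definition 6.7. Robot $x$ advances at most $l+\sigma$ times. The other three quantities sum over all windows to $O(K\log k)$, by Lemmas 6.4 and 6.6 and the counts preceding Definition 6.7. So there are $O((l+K\log k)/k)$ windows, and $T=O(l+K\log k)$.

This holds for every robot $x$. Once all robots have visited their goals, their remaining distances sum to at most $\sigma$. At most $2\sigma$ further timesteps follow. ∎

## 7. Comparison Between the Two Bounds

**Corollary 7.1.** *Let $k,l\ge2$. Over all instances with $k$ robots at distance at most $l$ from their goals, and all numberings and choices of shortest paths, the largest makespan of a run of RIP without subset swaps is*
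$$\Theta\big(\min\{kl,\ l+k^2\log k\}\big).$$

*Proof.* The upper bound follows from Theorem 6.10 and $\mathrm{SIC}\le kl$. A single long path gives the lower bound $l$.

If $l\ge k\ge2^\kappa$, apply Theorem 5.6 with $L=\min\{\lfloor l/k\rfloor,\lfloor(\log k)/\kappa\rfloor\}$ to get $\Omega(\min\{kl,\,k^2\log k\})$. Otherwise the example of Section 4 gives this bound. ∎

For these runs, then, the SIC term in Drain's guarantee is sharp in the worst case until $l$ reaches order $k\log k$. Beyond that point it can be replaced by $l+k^2\log k$, and no smaller order of growth will do.

## 8. Discussion

Corollary 7.1 holds unchanged for runs with $O(k)$ subset swaps. For unrestricted runs, Theorem 6.10 and $\sigma\le k^2$ give $O(l+k^3\log k)$, so the gap to our example is a factor of at most $k$. The obstacle is that a pushback can restore a robot's capacity for loss against all the other robots at once, as reflected in Lemma 6.2. We do not know whether a run can exploit this.

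The example concerns RIP, and it gives no lower bound on the optimal makespan. It also uses nodes of high degree and many equally short paths. We leave open whether the logarithm is needed on bounded-degree graphs, or when shortest paths are unique.
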